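# Distributed Optimization for Nonlinear Multiagent Systems With Nonconvex Costs and Disturbance Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We remove convexity from the semi-global distributed optimization theorem of Wang, Hong, and Ji. The agents are nonlinear, have unity relative degree, and are disturbed by known exosystems. Each measures only its local gradient and a sum of relative outputs. The costs range over a known compact class of $C^1$ functions whose sums have a unique global minimizer in a known ball, and the agents need be minimum phase only at that minimizer. On a connected undirected graph, under nondegeneracy conditions at the optimum, a smooth controller with fixed gains drives all outputs to the exact global minimizer, whatever other local minima exist. With locally Lipschitz gradients, the convergence is exponential and extends to strongly connected balanced digraphs and to agents in output-feedback form of any relative degree. For unity relative degree, nondegeneracy can be dropped if the gains may grow without bound. We also prove that the result has no global counterpart and that, for a class of narrow wells, the distance traveled is of optimal order.

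**Index Terms**—Distributed optimization, disturbance rejection, internal model (IM), multiagent systems, nonconvex optimization.

## I. INTRODUCTION

Distributed optimization asks a network of agents to agree on a minimizer of a sum of private costs. For convex costs, it can be solved by subgradient iterations [2] or by proportional-integral flows [3], [4]. When the decision variables are outputs of physical systems, the algorithm must also stabilize those systems and reject their disturbances.

Wang, Hong, and Ji [1] solved this problem semi-globally for minimum-phase nonlinear agents with scalar outputs and unity relative degree, using an internal model (IM) [5]. Their agents measure only a local gradient and a sum of relative outputs, and exchange no messages. All local costs are convex, and one is strongly convex. Later work covers higher relative degree and uncertain control gains [6], unbalanced digraphs [7], and general agents with tracking controllers [8]. These results retain convexity, and they use absolute outputs and communicated controller states.

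Less is known for nonconvex costs. Distributed algorithms converge linearly under the Polyak–Łojasiewicz condition [9], which excludes nonglobal local minima. The feedback scheme of [10] steers prestabilized agents to stationary points of an aggregative cost. Global minimizers can be approached in probability by annealing [11] and, for univariate costs, approximated by exchanging polynomial proxies [12]. Both are message-passing algorithms with no plant in the loop. Global extremum seeking [13], [14] includes a stable plant, but measures the value of the whole cost and gives practical convergence.

Three obstacles arise in the setting of [1]. No agent measures its own output or any cost value. No agent can transmit what it has learned. Finally, the internal dynamics may escape in finite time while the outputs explore. We overcome them by a fast collective search, during which each agent reconstructs the global cost from the relative outputs.

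The contributions are as follows. Throughout, the costs belong to a known compact class with unique, bounded global minimizers, and the agents are minimum phase at the optimum.

1) Theorem 1 replaces convexity by a condition near the global minimizer. For a single family of $C^2$ costs, it suffices that the sum have a positive definite Hessian there. The theorem contains the solvability statement of [1, Th. 1] and uses the same measurements. To our knowledge, it is the first exact convergence result in this setting that allows nonglobal local minima.

2) Theorem 2 removes this local condition, and the local exponential stability of the zero dynamics, by using unbounded gains. For locally Lipschitz gradients, Theorem 3 extends Theorem 1 to output-feedback systems of any relative degree.

3) Theorem 4 shows that the bound on the initial states cannot be dropped, that tied minimizers can prevent uniform convergence, and that the search length has optimal order for narrow wells.

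As in [1], the control gain is one and all controllers start together from zero. We do not cover the uncertain gains and unbalanced graphs treated for convex costs in [6] and [7].

Several ingredients are borrowed. The IM conversion is that of [1], and the local analysis adapts Lyapunov functions from [1] and [4]. Averaging by strong coupling is the idea of blended dynamics [15]. Locating a minimizer by an exponentially weighted mean goes back to Pincus [16].

Section II formulates the problem, and Section III converts it into a search and a local stabilization. Section IV proves the main results. Sections V and VI give applications and examples, and Section VII concludes.

*Notations:* Norms are Euclidean, and $\mathrm{col}$ stacks vectors. A variable without its agent index denotes the stacked vector. For $x\in\mathbb R^p$, $\mathbf 1x=\mathrm{col}(x,\dots,x)\in\mathbb R^{Np}$. The orthogonal projection onto $\{e:\sum_ie_i=0\}$ is $\Pi$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

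## II. PROBLEM FORMULATION

Consider $N\ge2$ agents on a digraph with weights $a_{ij}\ge0$. Its Laplacian acts on stacked vectors by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Agent $i$ has a $C^1$ cost $f_i:\mathbb R^p\to\mathbb R$, and the global cost is

$$f(x)=\sum_{i=1}^Nf_i(x).\tag{1}$$

We call $F=(f_1,\dots,f_N)$ a profile and write $\nabla F(y)=\mathrm{col}(\nabla f_i(y_i))$. The designer knows only a class $\mathcal F$ containing $F$.

The agents are

$$\dot z_i=g_{i1}(z_i,y_i,w),\qquad \dot y_i=g_{i2}(z_i,y_i,w)+q_i(t)+u_i,\tag{2}$$

where $y_i,u_i\in\mathbb R^p$, the maps $g_{i1},g_{i2}$ are $C^1$, and $w$ lies in a compact set $\mathbb W$. The disturbances are

$$q_i=\delta_i(v_i,w),\qquad \dot v_i=S_iv_i,\qquad v_i(0)\in\mathbb V_i.\tag{3}$$

Here $\mathbb V_i$ is compact, $S_i$ has no eigenvalue with negative real part, and $\delta_i$ is polynomial in $v_i$ with coefficients bounded on $\mathbb W$. Admissible controllers have the form

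$$\dot\xi_i=\Theta_{i1}\big(\xi_i,\nabla f_i(y_i),(Ly)_i\big),\qquad u_i=\Theta_{i2}\big(\xi_i,\nabla f_i(y_i),(Ly)_i\big),\tag{4}$$

with smooth $\Theta_{i1},\Theta_{i2}$ and $\xi_i(0)=0$.

*Definition 1:* The semi-global problem is solvable for $\mathcal F$ if, for each $\rho>0$, some controller (4) has the following property. For all $F\in\mathcal F$, $w\in\mathbb W$, $v_i(0)\in\mathbb V_i$, and initial plant states of norm at most $\rho$, every maximal solution exists on $[0,\infty)$ and all outputs converge to a common global minimizer of $f$, uniformly in these data.

The global problem asks for one controller that gives convergence, not necessarily uniform, from all initial plant states.

*Remark 1:* The setting of [1] has $p=1$ and a single profile. A larger class prevents the minimizer from being built into the controller. Since the gradients are only continuous, solutions need not be unique, and our statements apply to all of them.

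*Assumption 1:* The digraph is strongly connected and weight-balanced.

This includes connected undirected graphs. It implies that, for some $\lambda>0$,

$$\Pi L=L\Pi=L,\qquad e^\top Le\ge\lambda\|\Pi e\|^2.\tag{5}$$

*Assumption 2:* The class $\mathcal F$ is compact for uniform convergence of values and gradients on bounded sets. For each $F\in\mathcal F$, the cost $f$ has exactly one global minimizer $y^*$, and $\|y^*\|\le R$ for a fixed $R>0$.

*Remark 2:* Fix $a>0$ and $0<\varepsilon_1\le a$. Compactness gives $\Gamma>0$ and a nondecreasing function $\omega$ with $\omega(0^+)=0$ such that, for all $F$ and all $x,x'$ within $3a$ of $y^*$,

$$\|\nabla f_i(x)\|\le\Gamma/\sqrt N,\qquad\|\nabla f_i(x)-\nabla f_i(x')\|\le\omega(\|x-x'\|).\tag{6}$$

There is also $\Delta>0$ such that, for all $F$,

$$f(x)-f(y^*)\ge N\Delta\quad\text{whenever }\varepsilon_1\le\|x-y^*\|\le2a.\tag{7}$$

Otherwise, a convergent sequence of triples $(F,x,y^*)$ would produce a profile in $\mathcal F$ with two global minimizers.

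*Assumption 3:* For each $(F,w)$ there are $z^*$ with $\|z^*\|\le R$ and $g_1(z^*,\mathbf 1y^*,w)=0$, and a $C^1$ function $V_0$ with $V_0(0)=0$, such that

$$V_0(\bar z)\ge\alpha_1(\|\bar z\|),\quad\|\nabla V_0(\bar z)\|\le\alpha_2(\|\bar z\|),\quad\nabla V_0(\bar z)^\top g_1(z^*+\bar z,\mathbf 1y^*,w)\le-\alpha_3(\|\bar z\|)\tag{8}$$

for all $\bar z$. The functions $\alpha_j\in\mathcal K_\infty$ do not depend on $(F,w)$.

In particular, $V_0(\bar z)\le\|\bar z\|\alpha_2(\|\bar z\|)$. No stability is assumed for $y_i\ne y^*$. The next two assumptions are used only for the designs with fixed gains.

*Assumption 4 (nondegeneracy):*

1) In (8), $\alpha_3(s)=s^2$ and $\alpha_2(s)=O(s)$ as $s\to0$.

2) There are $r,\mu_0,\bar H>0$ such that each $F$ admits symmetric matrices $H_i$ with $\|H_i\|\le\bar H$, $\sum_iH_i\succeq\mu_0I$, and

$$x^\top\big(\nabla f_i(y^*+x)-\nabla f_i(y^*)\big)\ge x^\top H_ix\quad\text{for }\|x\|\le r.\tag{9}$$

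*Assumption 5:* The gradients $\nabla f_i$ are Lipschitz on bounded sets, uniformly over $\mathcal F$.

*Remark 3:* The hypotheses of [1, Th. 1] give Assumptions 1–4 on an undirected graph. Take $H_i=\mu_0$ for the strongly convex cost and $H_i=0$ otherwise, and let $V_0$ be the sum of the $C^2$ Lyapunov functions assumed there. Boundedness of $z^*$ over $\mathbb W$ is also used in [1, Lemma 1].

The matrices $H_i$ may be indefinite. For a $C^2$ profile with $\nabla^2f(y^*)\succeq2\mu_0I$, condition (9) holds for small $r$ with $H_i=\nabla^2f_i(y^*)-(\mu_0/N)I$.

## III. PROBLEM CONVERSION BASED ON INTERNAL MODEL AND SEARCH

### A. Internal Model

Put $e=y-\mathbf 1y^*$, $\bar z=z-z^*$, and $\bar q_i=q_i+g_{i2}(z_i^*,y^*,w)$. The monomials in $v_i$ up to a fixed degree satisfy a linear differential equation. Hence $\bar q_i$ is annihilated by a polynomial in $d/dt$ that is independent of $(F,w)$ and whose roots have nonnegative real parts. Stacking derivatives of $\bar q_i$ gives

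$$\dot\tau_i=\Phi_i\tau_i,\qquad\bar q_i=\Psi_i\tau_i,$$

with $(\Psi_i,\Phi_i)$ observable and $\tau_i(0)$ uniformly bounded. Choose $G_i$ such that $M_i=\Phi_i+G_i\Psi_i$ is Hurwitz, and set

$$\dot\eta_i=M_i\eta_i+G_iu_i,\qquad\eta_i(0)=0,\qquad u_i=\bar u_i-\Psi_i\eta_i.\tag{10}$$

*Lemma 1 (cf. [1, Sec. III]):* Under Assumptions 2 and 3, the variables $\bar\eta_i=\eta_i-\tau_i-G_ie_i$ give

$$\dot{\bar z}=\bar g_1(\bar z,e),\qquad\dot{\bar\eta}=M\bar\eta+\hat g(\bar z,e),\qquad\dot e=\breve g(\bar z,e)-\Psi\bar\eta+\bar u.\tag{11}$$

The maps $\bar g_1,\hat g,\breve g$ vanish at the origin and are Lipschitz on bounded sets, uniformly in $(F,w)$. For each $\rho$ there is $a>0$ such that $\|\mathrm{col}(\bar z,\bar\eta,e)(0)\|\le a$ for all data in Definition 1.

*Proof:* Let $\bar g_j=g_j(z,y,w)-g_j(z^*,\mathbf 1y^*,w)$, and let $M,G,\Psi$ be block diagonal. Differentiation gives (11) with $\hat g=MGe-G\bar g_2$ and $\breve g=\bar g_2-\Psi Ge$. The uniform bounds follow because $z^*,y^*,w,\tau(0)$ are bounded. ∎

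### B. Collective Search

On a fast time scale $\theta$, the agents are slightly perturbed integrators. We now construct a search for such integrators. A prime denotes $d/d\theta$.

Fix smooth functions $b_1,b_2\ge0$. The function $b_1\le1$ is supported in $(0,3)$ and equals one on $[1/2,2]$. The function $b_2$ is supported in $(3,4)$ and has integral one. For a smooth curve $c:\mathbb R\to\mathbb R^p$ supported in $(1,2)$, and constants $k,\gamma,\beta>0$, define

$$\begin{aligned}
\sigma_i&=\nabla f_i(y_i)+k(Ly)_i,\\
h_i'&=-\beta\sigma_i^\top c'-b_1\exp(h_i),\\
m_i'&=b_1\exp(h_i)(c-m_i),\\
U_i&=c'-\gamma b_1\sigma_i+b_2m_i,
\end{aligned}\tag{12}$$

where $h_i\in\mathbb R$ and $m_i\in\mathbb R^p$. Apply this to

$$y'=U+d(\theta),\tag{13}$$

with $d$ continuous. The agents gather during $[0,1]$, follow $c$ during $[1,2]$, and move by the recorded displacements $m_i$ during $[3,4]$.

*Lemma 2:* Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le a$. There are $c,k,\gamma,\beta$ and $\nu,K>0$ with the following property. For any $F\in\mathcal F$, consider a solution of (12), (13) on $[0,\theta_1]\subset[0,4]$ with

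$$\|e(0)\|\le a,\qquad|h_i(0)|+\|m_i(0)\|\le\nu,\qquad\|d(\theta)\|\le\nu.$$

Then $\|e\|\le5a/2$ and $|h_i|+\|m_i\|\le K$ on $[0,\theta_1]$. If $\theta_1=4$, then $\|e(4)\|\le\varepsilon$.

*Proof:* Set $\varepsilon_1=\varepsilon/(8\sqrt N)$, take $\Gamma,\omega,\Delta$ from Remark 2, and put $\delta=\min\{a,\Delta/(2\Gamma)\}$. Choose $c$ with values in the ball $\|x\|\le a/\sqrt N$ and passing within $\delta/2$ of every point of that ball. Let

$$C_0=1+\max\|c'\|+\max\|c''\|,\qquad\ell=\min\{1/2,\delta/(2C_0)\}.$$

Choose successively $\beta\ge1$, $\varepsilon_2\in(0,\varepsilon_1]$, $\gamma\in(0,1]$, $\nu$, and $k$ so that

$$\begin{gathered}
90a\exp(-\beta\Delta/2)\le\ell\varepsilon_1,\qquad C_0\omega(\varepsilon_2)\le\frac1{2\beta},\qquad\gamma(\Gamma+1)\le\frac{\varepsilon_2}8,\\
\nu=\frac{\gamma}{4\beta C_0},\qquad3a\exp(-\gamma k\lambda/2)+\frac{\Gamma+1}{k\lambda}\le\nu.
\end{gathered}\tag{14}$$

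Note that $\nu\le\gamma\le\varepsilon_2/8$.

*1) Boundedness.* Define

$$J_i(\theta)=\int_0^\theta\sigma_i^\top c',\qquad Z_i(\theta)=\exp(-h_i(0))+\int_0^\theta b_1\exp(-\beta J_i).$$

Differentiation verifies that

$$h_i=-\beta J_i-\ln Z_i,\qquad m_i=\frac1{Z_i}\Big[\exp(-h_i(0))m_i(0)+\int_0^\theta b_1\exp(-\beta J_i)\,c\Big].\tag{15}$$

Thus $m_i$ is a weighted mean of $m_i(0)$ and values of $c$, so $\|m\|\le a$.

As long as $\|e\|\le3a$, the vector $\tilde d=d-\gamma b_1\nabla F(y)$ has norm at most $\gamma(\Gamma+1)\le\varepsilon_2/8$. On $[0,3]$,

$$(e-\mathbf 1c)'=-\gamma kb_1L(e-\mathbf 1c)+\tilde d.\tag{16}$$

By (5), $\|e-\mathbf 1c\|\le a+3\varepsilon_2/8$. On $[3,4]$, we have $c=0$, $m$ is constant, and $e'=b_2m+d$. On both intervals, $\|e\|\le2a+\varepsilon_2/2\le5a/2$, so the level $3a$ is never reached. Consequently, $\sigma_i$ is uniformly bounded, and (15) supplies $K$. From now on, let $\theta_1=4$.

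*2) Collective motion.* Let $y_a$ be the average of the initial outputs and put $\tilde e=\Pi e$. Averaging (16) gives

$$\|(I-\Pi)y-\mathbf 1(y_a+c)\|\le3\varepsilon_2/8\quad\text{on }[0,3].$$

Projecting (16) gives, almost everywhere,

$$\|\tilde e\|'\le-\gamma k\lambda b_1\|\tilde e\|+\gamma(\Gamma+1).\tag{17}$$

Since $b_1=1$ on $[1/2,2]$, (14) yields $\|\tilde e\|\le\nu$ on $[1,2]$. Then $\|\tilde e\|\le\varepsilon_2/4$ on $[1,3]$, and therefore

$$\|y-\mathbf 1(y_a+c)\|\le\varepsilon_2\quad\text{on }[1,3].\tag{18}$$

*3) Reconstruction of the global cost.* Put

$$P(\theta)=\big[f(y_a+c(\theta))-f(y^*)\big]/N.$$

On $[1,2]$, equation (13) gives $\gamma\Pi\sigma=\Pi d-\tilde e'$. Since $\sum_i(Ly)_i=0$, it follows that

$$\sigma_i=\frac1N\sum_j\nabla f_j(y_j)+\frac{(\Pi d)_i-\tilde e_i'}{\gamma}.$$

By (6) and (18), the first term is within $\omega(\varepsilon_2)$ of $\nabla f(y_a+c)/N$. For $\theta\in[1,2]$, integration by parts gives

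$$\Big|\int_1^\theta\tilde e_i'^{\top}c'\Big|=\Big|\tilde e_i(\theta)^\top c'(\theta)-\int_1^\theta\tilde e_i^\top c''\Big|\le C_0\nu.$$

The integral of $(\Pi d)_i^\top c'$ has the same bound. Hence

$$|J_i(\theta)-P(\theta)+P(0)|\le C_0\omega(\varepsilon_2)+2C_0\nu/\gamma\le1/\beta.\tag{19}$$

This holds on all of $[0,3]$, because $J_i$ and $P$ are constant on $[0,1]$ and on $[2,3]$.

*4) Selection.* Let $c^*=y^*-y_a$, so that $\|c^*\|\le a/\sqrt N$. Consider the measure $b_1\,d\theta$ on $[0,3]$, together with an atom of mass $\exp(-h_i(0))$ at zero. Its total mass is at most 6. By (15), $m_i(3)$ is within $\nu$ of the mean of $c$ under this measure weighted by $\exp(-\beta J_i)$.

By the choice of $c$, there is an interval of length $\ell$ in $[1,2]$ on which $\|c-c^*\|\le\delta$. There $P\le\Gamma\delta\le\Delta/2$. On the set where $\|c-c^*\|\ge\varepsilon_1$, (7) gives $P\ge\Delta$. By (19), the fraction of the total weight carried by this set is at most

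$$6\exp(2-\beta\Delta/2)/\ell\le45\exp(-\beta\Delta/2)/\ell.$$

Since $\|c-c^*\|\le2a$ everywhere, (14) gives $\|m_i(3)-c^*\|\le\nu+2\varepsilon_1\le3\varepsilon_1$. Finally,

$$e(4)=\big(y(3)-\mathbf 1y_a\big)+\big(m(3)-\mathbf 1c^*\big)+\int_3^4d,$$

whose norm is at most $\varepsilon_2+3\sqrt N\varepsilon_1+\nu\le\varepsilon$. ∎

*Remark 4:* Estimate (19) replaces communication. The small disagreement caused by the different gradients tells each agent their average, and its line integral gives the global cost up to normalization.

### C. Local Stabilization

Put $\zeta^*=-\nabla F(\mathbf 1y^*)$ and $\psi(e)=\nabla F(\mathbf 1y^*+e)+\zeta^*$. Since $\nabla f(y^*)=0$, we have $\Pi\zeta^*=\zeta^*$. A proportional-integral law with integral state $\zeta$ leads to

$$e'=-\psi(e)-k_PLe-\bar\zeta,\qquad\bar\zeta'=k_ILe,\tag{20}$$

where $\bar\zeta=\zeta-\zeta^*$ lies in the range of $\Pi$. The initial error $\bar\zeta=-\zeta^*$ is not small, and it must not expel the outputs from the region where (9) holds.

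Write $X=\mathrm{col}(e,\bar\zeta)$ if Assumption 5 holds, and $X=e$ otherwise.

*Lemma 3:* Let Assumptions 1, 2, and 4.2 hold. Suppose that the graph is undirected or that Assumption 5 holds. For each $\varepsilon>0$ there are $k_P,k_I,\mu,C_2>0$ and a positive definite quadratic form $V_2(e,\bar\zeta)$, all independent of $F$, such that

$$\|e\|^2\le V_2(e,\bar\zeta),\qquad V_2(e,-\zeta^*)\le3\|e\|^2+\varepsilon^2,\qquad\|\nabla_eV_2\|\le C_2\|X\|,$$

and $V_2'\le-\mu\|X\|^2$ along (20) whenever $\|e\|\le r$.

*Proof:* Let $\Gamma_0>0$ bound $\|\zeta^*\|$ over $\mathcal F$. Write $e=\mathbf 1x+\tilde e$, with $\tilde e=\Pi e$. For $\|e\|\le r$, (9) and Young's inequality give

$$e^\top\psi\ge\mu_0\|x\|^2-2\bar H\sqrt N\|x\|\|\tilde e\|-\bar H\|\tilde e\|^2\ge\mu_1\|e\|^2-k_0\|\tilde e\|^2,$$

where $\mu_1=\mu_0/(2N)$ and $k_0=\bar H+2N\bar H^2/\mu_0+\mu_1$.

If Assumption 5 fails, the graph is undirected. Take $k_P=k_0/\lambda$, $k_I=\Gamma_0^2/(\lambda\varepsilon^2)$, and

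$$V_2=\|e\|^2+\bar\zeta^\top L^+\bar\zeta/k_I,$$

where $L^+$ is the pseudoinverse. The cross terms cancel, so $V_2'=-2e^\top\psi-2k_Pe^\top Le\le-2\mu_1\|e\|^2$.

If Assumption 5 holds, let $\|\psi(e)\|\le\Lambda\|e\|$ for $\|e\|\le r$. Take

$$k_1=\max\{\Lambda^2/\mu_1,\,2\Gamma_0/\varepsilon\},\qquad k_P=(k_0+k_1)/\lambda,\qquad k_I=k_1k_P.$$

Put $s=\tilde e+\bar\zeta/k_1$ and $V_2=\|e\|^2+\|s\|^2$. Then $s'=-\Pi\psi-\bar\zeta$ and $\bar\zeta=k_1(s-\tilde e)$, so

$$V_2'=-2e^\top\psi-2k_Pe^\top Le-2s^\top\psi-2k_1\big(\|s\|^2-\|\tilde e\|^2\big)\le-\mu_1\|e\|^2-k_1\|s\|^2.$$

In both cases, the remaining bounds follow from the formula for $V_2$. ∎

## IV. MAIN RESULTS

### A. Semi-Global Optimization With Fixed Gains

Let $b_0,b_3:\mathbb R\to[0,1]$ be smooth. Take $b_0=1$ on $(-\infty,5]$ and $b_0=0$ on $[6,\infty)$. Take $b_3=0$ on $(-\infty,4]$ and $b_3=1$ on $[5,\infty)$. The controller consists of (10) and

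$$\begin{aligned}
\dot\theta_i&=\kappa b_0,\qquad\dot\zeta_i=\kappa k_Ib_3(Ly)_i,\\
\dot h_i&=-\kappa\big[\beta\sigma_i^\top c'+b_1\exp(h_i)\big],\qquad\dot m_i=\kappa b_1\exp(h_i)(c-m_i),\\
\bar u_i&=\kappa U_i-\kappa b_3\big[\nabla f_i(y_i)+k_P(Ly)_i+\zeta_i\big].
\end{aligned}\tag{21}$$

Here $\sigma_i,U_i$ are given by (12), the functions $b_j,c,c'$ are evaluated at $\theta_i$, and all states start at zero. This controller has the form (4). Besides the IM, it has $2p+2$ states per agent, regardless of the costs.

**Theorem 1:** Let Assumptions 1–4 hold. Suppose that the graph is undirected or that Assumption 5 holds. Then the controller (10), (21) solves the semi-global problem for (2), (3).

More precisely, for any $\rho,\varepsilon,T>0$, its parameters can be chosen so that, uniformly over the data in Definition 1:

1) $y_i\to y^*$, $z\to z^*$, and $u_i+\bar q_i\to0$;
2) the plant states and the states of (21) are bounded, and $\|e(t)\|\le\varepsilon$ for $t\ge T$;
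3) under Assumption 5, the outputs converge exponentially.

*Proof:* Take $a$ from Lemma 1. We may assume $\varepsilon\le\min\{a,r\}$. Apply Lemmas 2 and 3 with $\varepsilon/8$ in place of $\varepsilon$. Only $\kappa\ge5/T$ remains to be chosen.

Write $\chi=\mathrm{col}(\bar z,\bar\eta)$, $D=\breve g-\Psi\bar\eta$, and $t_1=5/\kappa$. All clocks satisfy $\theta_i=\kappa t$ up to $t_1$ and remain in $[5,6]$ afterward. Below, $C$ denotes constants independent of $\kappa$ and of the data.

*1) Search.* Let $B$ bound $\|\dot\chi\|$ and $\|D\|$ on the set $\{\|\chi\|\le a+1,\ \|e\|\le3a\}$. Take $\kappa>\max\{5B,B/\nu\}$. While the solution is in this set and $t\le4/\kappa$, Lemma 2 applies with $d=D/\kappa$. It gives $\|e\|\le5a/2$, and also $\|\chi\|\le a+Bt<a+1$. The solution therefore stays in the set and exists up to $4/\kappa$.

At that time, $\|e\|\le\varepsilon/8$ and $\zeta=0$. Lemma 3 gives $V_2\le\varepsilon^2/16$.

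*2) Transition.* For $t\ge4/\kappa$, we have $U=0$, the states $h,m$ are constant, and

$$\dot e=\kappa b_3(-\psi-k_PLe-\bar\zeta)+D,\qquad\dot{\bar\zeta}=\kappa b_3k_ILe.\tag{22}$$

By (5), $\Pi\bar\zeta=\bar\zeta$ is preserved. While $V_2\le\varepsilon^2$ and $\|\chi\|\le a+1$, Lemma 3 gives $\dot V_2\le CB$. The transition lasts $1/\kappa$. Hence, for large $\kappa$,

$$V_2(t_1)\le\varepsilon^2/8,\qquad\|\chi(t_1)\|<a+1.$$

*3) Invariance.* Let $P_1M+M^\top P_1=-2I$, and let $A>0$ bound $V_0+\bar\eta^\top P_1\bar\eta$ on $\|\chi\|\le a+1$. Where $V_0\le8A$ and $\|e\|\le\varepsilon$, Lemma 1 and Assumption 4.1 yield

$$\dot V_0\le-\|\bar z\|^2+C\|\bar z\|\|e\|,\qquad\frac d{dt}\bar\eta^\top P_1\bar\eta\le-\|\bar\eta\|^2+C(\|\bar z\|^2+\|e\|^2).$$

For a sufficiently small $c_1\in(0,1/2]$, the function $V_1=V_0+c_1\bar\eta^\top P_1\bar\eta$ therefore satisfies $\dot V_1\le-c_1\|\chi\|^2+C\|e\|^2$ there. Define

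$$V=V_2+\frac{\varepsilon^2}{8A}V_1.$$

Then $V(t_1)\le\varepsilon^2/4$. The set $\{V\le\varepsilon^2\}$ is uniformly bounded, and the preceding estimates hold on it. For $t\ge t_1$, we have $b_3=1$, so on this set

$$\dot V\le-(\kappa\mu-C)\|X\|^2+C\|X\|\|\chi\|-\frac{c_1\varepsilon^2}{8A}\|\chi\|^2.$$

Fix $\kappa$ large enough that, for some $c_2>0$,

$$\dot V\le-c_2(\|X\|^2+\|\chi\|^2).\tag{23}$$

Thus $V\le\varepsilon^2/4$ for $t\ge t_1$. The solution exists for all time, and claim 2) follows.

*4) Convergence.* On the same set, $V\le C(\|\chi\|^2+\|e\|^2+\|\bar\zeta\|^2)$. Under Assumption 5, (23) therefore gives exponential decay of $V$.

Otherwise, consider the first $n$ unit intervals after $t_1$. By (23), one of them, say $I$, satisfies

$$\int_I(\|e\|^2+\|\chi\|^2)\,dt\le\varepsilon^2/(c_2n).$$

Write $o(1)$ for quantities that vanish uniformly as $n\to\infty$. Since $\dot e$ and $\dot\chi$ are uniformly bounded, $e$ and $\chi$ are $o(1)$ throughout $I$. So are $D$, $\psi(e)$, and $\dot{\bar\zeta}$. Integrating the first equation of (22) over $I$ shows that $\bar\zeta=o(1)$ on $I$ as well. Hence $V=o(1)$ on $I$, and by monotonicity for all $t\ge t_1+n$.

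In both cases, $V\to0$ uniformly. Since $u+\bar q=\bar u-\Psi(\bar\eta+Ge)$, claim 1) follows. ∎

*Remark 5:* The search is fast so that the internal states have no time to escape. Its inputs can therefore be very large. After $t_1$, the controller is linear in its measurements and differs from that of [1] only in its gains.

### B. Optimization Without Nondegeneracy

Some condition such as Assumption 4 is needed for convergence to a stable equilibrium. Take $\dot y_i=y_i+u_i$ and $f_i=x^4$. At any closed-loop equilibrium with $y=0$, both measurements have zero derivative in the direction $(y,\xi)=(\mathbf 1,0)$. This direction is therefore an eigenvector of the Jacobian with eigenvalue one, for every controller (4). Growing gains avoid this obstruction.

**Theorem 2:** Under Assumptions 1–3, the semi-global problem for (2) is solvable by a controller (4) with $p+2$ states per agent, and $z\to z^*$. This remains true if (3) is replaced by any continuous disturbance with $\|q(t)\|\le Q(t)$, where $Q$ is known and nondecreasing. The controller contains an unbounded clock, and its gains and inputs may be unbounded.

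*Proof:* The disturbances (3) admit such a bound $Q$. Let $a_0$ bound $\|\bar z(0)\|$ and $\|e(0)\|$, and put $A=(a_0+1)\alpha_2(a_0+1)$. On the uniformly bounded set $\Omega=\{V_0\le2A,\ \|e\|\le3a_0\}$, (8) gives

$$\dot V_0\le-\alpha_4(V_0)+C\|e\|,\tag{24}$$

with $\alpha_4\in\mathcal K_\infty$ and $C$ independent of the data. Choose $a_1\in(0,a_0]$ with $3Ca_1<\alpha_4(2A)$, and set $a_j=a_1/j$ for $j\ge1$.

For each $j\ge0$, apply Lemma 2 with $(a,\varepsilon)=(a_j,a_{j+1}/2)$, obtaining $\nu_j$ and $K_j$. Decrease the $\nu_j$ so that they are nonincreasing and $\nu_j\le a_{j+1}/2$.

A *round of level $j$* occupies $\theta\in[0,5]$. On $[0,4]$, it runs the corresponding search (12). On $[4,5]$, it uses $U=0$ and

$$(h_i,m_i)'=-\Lambda_jb_2(\theta-1)(h_i,m_i),\qquad K_j\exp(-\Lambda_j)\le\nu_{j+1},$$

with $\Lambda_j>0$. Suppose the round starts with $\|e\|\le a_j$ and $|h_i|+\|m_i\|\le\nu_j$, and that $\|d\|\le\nu_j$. Then $\|e\|\le5a_j/2$ throughout. It ends with $\|e\|\le a_{j+1}$ and $|h_i|+\|m_i\|\le\nu_{j+1}$, so a round of level $j$ or $j+1$ can follow.

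Run level $j$ at speed $\dot\theta=\kappa_j$, with $u=\kappa_jU$. Then $d=(g_2+q)/\kappa_j$. Level zero is run once. As in step 1) of Theorem 1, a sufficiently large $\kappa_0\ge5$ gives $\|d\|\le\nu_0$ and $\|\bar z\|<a_0+1$ up to $T_1=5/\kappa_0$. Thus $V_0(T_1)\le A$.

For $j\ge1$, put $T_j=T_1+j-1$ and fill $[T_j,T_{j+1}]$ with $n_j$ rounds of level $j$, so that $\kappa_j=5n_j$. Choose $n_j$ such that

$$\kappa_j\nu_j\ge B'+Q(j+1),$$

where $B'$ uniformly bounds $\|g_2\|$ on $\Omega$. While the solution is in $\Omega$, every round satisfies its hypotheses. In particular, $\|e\|\le5a_1/2$ after $T_1$, and (24) prevents $V_0$ from reaching $2A$. The solution therefore stays in $\Omega$, and $\|e(t)\|\le5a_j/2$ for $t\ge T_j$. By (24), $\bar z\to0$.

The rounds do not accumulate in finite time, and $u,\dot h,\dot m$ vanish near their endpoints. The controller is thus smooth in $t$. Replacing $t$ by a clock state puts it in the form (4). ∎

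### C. Arbitrary Relative Degree

Consider agents in output-feedback form,

$$\begin{aligned}
\dot z_i&=g_{i1}(z_i,y_i,w),\qquad y_i=x_{i1},\\
\dot x_{ij}&=x_{i,j+1}+\phi_{ij}(z_i,y_i,w),\qquad j=1,\dots,n_i,
\end{aligned}\tag{25}$$

where $x_{i,n_i+1}:=u_i+q_i$ and the maps $\phi_{ij}$ are $C^1$. The orders $n_i$ may differ.

**Theorem 3:** Under Assumptions 1–5, the semi-global problem for (25), (3) is solvable by a controller (4) with fixed gains, and the outputs converge exponentially.

*Proof:* We combine Theorem 1 with a standard filtered transformation [17]. Agents with $n_i=1$ are unchanged. For the others, omit the index $i$.

*1) Reduction.* Write $\partial=d/dt$ and $(s+1)^{n-1}=\sum_{j=1}^n\pi_js^{n-j}$. This polynomial is invertible modulo the annihilating polynomial of $q$. Hence $q=(\partial+1)^{n-1}q^\circ$, where $q^\circ$ is a fixed linear combination of $q$ and its derivatives, again of type (3). We will generate $u=(\partial+1)^{n-1}u^\circ$.

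For $j=2,\dots,n$, define

$$\varpi_j=x_j-\pi_jy-\sum_{l=1}^{j-1}\pi_l\,\partial^{j-1-l}(u^\circ+q^\circ).$$

With $\varpi_{n+1}=0$ and $\pi_{n+1}=0$, differentiation gives

$$\begin{aligned}
\dot y&=\varpi_2+\pi_2y+\phi_1+q^\circ+u^\circ,\\
\dot\varpi_j&=\varpi_{j+1}-\pi_j\varpi_2+(\pi_{j+1}-\pi_j\pi_2)y+\phi_j-\pi_j\phi_1.
\end{aligned}$$

This has the form (2). The $\varpi$ subsystem is linear, has only the eigenvalue $-1$, and is driven by $(z,y)$. Subtract its equilibrium at $(z^*,y^*)$, perform the conversion of Lemma 1, and include the $\varpi$ error in $\bar\eta$. The resulting matrix is block triangular and Hurwitz. We again obtain a system of the form (11), which is all that the proof of Theorem 1 uses about the plant.

*2) Implementation.* Let $\bar u$ be given by (21). For $\varsigma>0$, use zero initial states in

$$\varsigma\dot o_j=o_{j+1}-o_j\quad(1\le j<n),\qquad o_n:=\bar u,$$

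$$u^\circ=o_1-\Psi\eta,\qquad\dot\eta=M\eta+Gu^\circ,$$

where $M,G,\Psi$ are the IM matrices. Then $u=(\partial+1)^{n-1}u^\circ$ is a linear function of $(\eta,o,\bar u)$, so no measurement is differentiated. The derivatives of $u^\circ$ of orders $0,\dots,n-2$ vanish at $t=0$. The initial bound $a$ is therefore independent of $\varsigma$ and of the parameters of (21).

*3) Filter error.* Stack the differences $o_j-\bar u$ over all $j<n$ and all agents into $\tilde o$. The only change in (11) is an additive term of norm at most $\|\tilde o\|$ in $\dot e$. Fix the parameters as in Theorem 1, with $B+1$ in place of $B$. Constants may now depend on $\kappa$, but not on $\varsigma$.

By Assumption 5, $\bar u$ is locally Lipschitz in time. The filter is Hurwitz, so a fixed positive definite quadratic form $V_3(\tilde o)$ satisfies, almost everywhere,

$$\dot V_3\le-\|\tilde o\|^2/\varsigma+C\|\tilde o\|\|\dot{\bar u}\|.$$

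On $[0,t_1]$, steps 1) and 2) of Theorem 1 apply as long as $\|\tilde o\|\le1$, and they give $\|\dot{\bar u}\|\le C$. Since $\bar u(0)=0$, we have $\tilde o(0)=0$. Hence $\|\tilde o\|\le C\varsigma<1$ on this interval for small $\varsigma$.

After $t_1$, we have $\bar u=-\kappa(\psi+k_PLe+\bar\zeta)$. Put $Y=\mathrm{col}(\chi,e,\bar\zeta)$. On $\{V+V_3\le\varepsilon^2\}$,

$$\|\dot{\bar u}\|\le C(\|Y\|+\|\tilde o\|),\qquad\dot V\le-c_2\|Y\|^2+C\|Y\|\|\tilde o\|.$$

For sufficiently small $\varsigma$, it follows that $(V+V_3)(t_1)<\varepsilon^2$ and $\frac d{dt}(V+V_3)\le-c_3(V+V_3)$ for some $c_3>0$. ∎

### D. Limits of Nonconvex Optimization

Fix a smooth function $\varphi:\mathbb R^p\to[0,1]$ that equals $\|x\|^2$ near zero, is positive elsewhere, and equals one for $\|x\|\ge1$. Let $\mathcal F_\varrho$ consist of the profiles

$$f_1(x)=\varrho^2\varphi\big((x-x_0)/\varrho\big),\qquad f_2=\dots=f_N=0,\qquad\|x_0\|\le R.$$

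**Theorem 4:** Consider the agents $\dot y_i=u_i$ under Assumption 1.

1) For $p=1$, there is a single smooth, radially unbounded profile satisfying Assumptions 2, 4.2, and 5 for which no controller (4) solves the global problem.

2) If a smooth profile has two distinct global minimizers, then it belongs to compact classes of arbitrarily small smooth perturbations for which the uniform convergence in Definition 1 is impossible.

3) For any controller solving the problem for $\mathcal F_\varrho$, there is a profile for which $y_1$, starting from $y(0)=0$, travels at least $\varrho[(R/(3\varrho))^p-1]$ before coming within $\varrho$ of $y^*$. Conversely, (10), (21) can bring all outputs within $\varrho$ of $y^*$ along paths of length $O(\varrho^{1-p})$ as $\varrho\to0$, with all other data fixed.

*Proof:* 1) Let $b:\mathbb R\to[0,1]$ be smooth and 1-periodic. Let it vanish within distance $1/12$ of the integers and equal one at distance at least $1/8$ from them. Put $R_n=2\pi4^n$, and give every agent the cost

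$$f_0(x)=1-\cos x+\sum_{n\ge1}n\,b(x/R_n).$$

The sum is locally finite. If $|x|\ge\pi$, some $n\ge1$ satisfies $1/8\le|x|/R_n\le1/2$, and then $f_0(x)\ge n$. Thus $f_0$ is radially unbounded, its only global minimizer is zero, and $f_0''(0)=1$.

For $|x|\le R_n/3$, a shift by $R_n$ preserves the cosine and the first $n$ terms. It changes term $n+1$ from zero to $n+1$ and leaves all later terms zero. Hence $f_0'(x+R_n)=f_0'(x)$ on this interval.

A solution converging to zero has all its outputs in this interval for some $n$. Shifting every output by $R_n$ preserves all measurements. It therefore produces another closed-loop solution, which converges to $R_n\ne0$.

2) Let $x_1\ne x_2$ be global minimizers, and let $\varphi_j$ be a smooth bump function whose only maximum point is $x_j$. For $|s|\le s_0$, replace $f_1$ by

$$f_1-\max\{s,0\}\varphi_1-\max\{-s,0\}\varphi_2.$$

The unique global minimizer is $x_1$ for $s>0$ and $x_2$ for $s<0$. For a fixed controller and initial state, $y_1(t)$ is continuous in $s$. A uniform limit would be continuous at $s=0$, which is impossible.

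3) The lower bound is a hidden-well argument of the kind used in [18]. A maximal $3\varrho$-separated subset of the ball of radius $R$ has $n\ge(R/(3\varrho))^p$ points. The closed balls of radius $\varrho$ about them are at least $\varrho$ apart.

For each choice of $x_0$ among these points, the solution coincides with the zero-gradient solution until $y_1$ reaches the corresponding ball. The zero-gradient solution must therefore visit all $n$ balls. It travels at least $(n-1)\varrho$ before reaching the last one.

For the upper bound, Assumption 4.2 holds with $H_1=2I$, the other $H_i$ zero, and $r\le\varrho$ proportional to $\varrho$. Take $\varepsilon=r$ in Theorem 1. In Lemma 2, we can take $\Gamma$ proportional to $\varrho$ and $\Delta$ proportional to $\varrho^2$. Thus $\delta$ is proportional to $\varrho$, and a smoothed grid curve $c$ has length $O(\varrho^{1-p})$. Integrating (17) gives

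$$\int_0^3\gamma kb_1\|Ly\|\le\|L\|(a+\varepsilon_2)/\lambda.$$

The terms $\tilde d$ and $b_2m$ contribute at most $a+\varepsilon_2$ to the path length. The total length is therefore $O(\varrho^{1-p})$. ∎

## V. APPLICATIONS TO CONSENSUS PROBLEM

In this section, the agents are (2) or (25). Assumptions 1, 3, and 4.1 are imposed for the cost classes described below.

### A. Plurality Consensus

Agent $i$ has a private target $x_i^\circ$, with $\|x_i^\circ\|\le R$, which it can sense only within distance $\varrho$. Any two targets coincide or are at least $2\varrho$ apart. One location is shared by more agents than any other. The related problem of computing a most frequent value by communication is studied in [19].

*Corollary 1:* A controller (4) drives all outputs semi-globally and exponentially to the most frequent target.

*Proof:* Take $f_i(x)=\varphi((x-x_i^\circ)/\varrho)$. The wells have disjoint interiors, and a target shared by $n$ agents has global cost $N-n$. Thus the most frequent target is the unique global minimizer. Limits preserve the pattern of coincidences, so the class is compact. Assumption 4.2 holds with $H_i=2I/\varrho^2$ for the agents sharing this target and $H_i=0$ otherwise. Assumption 5 also holds, and Theorem 1 or 3 applies. ∎

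### B. Output Consensus With an Undetected Leader

Suppose a stationary leader lies at an unknown point $y_0$, with $\|y_0\|\le R$. A nonempty set of agents can sense it, but only within distance $\varrho$.

*Corollary 2:* A controller (4) drives all outputs semi-globally and exponentially to $y_0$, even if no agent initially senses the leader.

*Proof:* Give the sensing agents the cost $\varphi((x-y_0)/\varrho)$ and the others the zero cost. The assumptions are verified as in Corollary 1. ∎

## VI. EXAMPLES

*Example 1:* Consider three FitzHugh–Nagumo agents of the type used in [1], on a connected undirected graph:

$$\dot z_i=w_{i1}(y_i-w_{i2}z_i),\qquad\dot y_i=y_i(y_i-w_{i3})(1-y_i)-z_i+q_i+u_i.$$

The parameters lie in a compact set of positive values, and each $q_i$ is a ramp plus a sinusoid of known frequency, as in (3). For an unknown $s\in[1,2]$, let

$$f_1=3x^4,\qquad f_2=-16sx^3,\qquad f_3=18s^2x^2.$$

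Then $f'(x)=12x(x-s)(x-3s)$. The origin is a local minimizer with value zero. The global minimizer is $3s$, where $f=-27s^4$ and $f''=72s^2$.

Assumptions 1–5 hold with $z_i^*=3s/w_{i2}$ and $V_0=\sum_i\bar z_i^2/(2w_{i1}w_{i2})$. Theorem 1 gives exponential convergence to $3s$, without knowledge of $s$. With zero disturbances and zero initial states, the controller of [1] stays at the origin for every gain.

*Example 2:* Under Assumption 1, consider

$$\dot z_i=-z_i^3+y_iz_i^4,\qquad\dot y_i=y_i+z_i^2+q_i+u_i.$$

Let $f_1(x)=x^4(2+\sin x^{-2})$, with $f_1(0)=0$, and let the other costs vanish. The global cost is $C^1$, and infinitely many local minimizers accumulate at its unique global minimizer $y^*=0$.

The zero dynamics are not exponentially stable. Holding $y_i$ at any nonzero constant even permits finite escape. Nevertheless, Assumption 3 holds with $V_0=\|z\|^2/2$ and $\alpha_3(s)=s^4/N$. Theorem 2 gives semi-global convergence to zero.

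## VII. CONCLUSION

Convexity is not needed for the semi-global problem of [1]. For a compact class of costs with unique, bounded global minimizers, and agents that are minimum phase at the optimum, local gradients and relative outputs suffice for exact global minimization with disturbance rejection. Fixed gains suffice under the nondegeneracy conditions of Theorem 1, and growing gains cover the remaining cases for unity relative degree. Uncertain control gains, input constraints, and asynchronous starts are not addressed here.
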